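# Minimax learning and forecasting of first derivative for band-limited functions of large amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equally spaced data often oscillate far above the noise level. For such data, Wang, Lu, Tong and Liu proposed debiased estimators of the first derivative based on high-order polynomials. We determine how far they can be improved when the mean function is a superposition of sine waves, with frequencies at most $\Omega<\pi$ radians per observation and total amplitude at most $A$ times the noise level. The errors are normal, $\Omega$ is fixed, $A\to\infty$, and the sample size satisfies $n\gg\log^2A$. At any fixed number of steps before or after the last observation, the minimax error grows like $A^{\Omega/\pi}$ up to logarithmic factors. We find the exact asymptotic risk among linear estimators and construct an estimator attaining it. The growth stops at a distance of $\pi^{-1}\tan(\Omega/2)\log A$ observations from the end, beyond which we find the exact limiting risk among all estimators. If also $\log n=o(\log A)$, unweighted least squares polynomials have a strictly larger exponent at a fixed distance from the end, even when an oracle selects the order and the window. Their exponent is more than twice the optimal one for $\Omega<\pi/3$. For $\Omega\ge\pi/3$ it equals one, as for a single difference quotient.

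*Keywords:* Boundary problem; Equally spaced design; Local polynomial regression; Minimax lower bound; Nonparametric derivative estimation

## 1. Introduction

Suppose that the data follow the regression model
$$Y_j=m(x_j)+\epsilon_j,\qquad j=1,\dots,n,\tag{1}$$
with $x_j=j/n$ and independent $N(0,\sigma^2)$ errors. The target is the first derivative $m^{(1)}$ at $x_{n-t}=1-t/n$ for an integer $t$. A large $t$ gives an interior point, a small $t\ge0$ a boundary point, and $t<0$ an outside point. The left end is covered by reflection.

Charnigo et al. [1] and De Brabanter et al. [2] estimated $m^{(1)}$ by combining difference quotients, and Dai et al. [3] minimized the variance at a given level of bias reduction. Wang et al. [4] used least squares polynomials for all three kinds of points. Their simulations with sine functions show that both the best order and the error increase with the amplitude. They also found that the variance of one-sided fits rises quickly with the order. This raises two questions. How fast must the error grow with the amplitude? Can a good choice of order and window achieve that growth?

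For a fixed smoothness class and $n\to\infty$, local polynomials are rate optimal up to the boundary [5]. In that limit, however, each cycle contains more and more observations. We instead keep the number of observations per cycle fixed, as it is for monthly data, and let the amplitude grow. Let $\mathcal M(A,\Omega)$ consist of the real functions
$$m(x)=\sigma\int_{[-\Omega,\Omega]}e^{in\theta x}\,d\mu(\theta),$$
where the complex measure $\mu$ has total variation at most $A$. These are the mixtures of the waves $\sigma A\sin(n\theta x+\phi)$ having at least $2\pi/\Omega$ observations per cycle. The risk of an estimator $\hat m^{(1)}$ is
$$\sup_{m\in\mathcal M(A,\Omega)}(n\sigma)^{-2}\,\mathrm E\{\hat m^{(1)}-m^{(1)}(x_{n-t})\}^2 .$$
Let $R_t$ be its infimum over all estimators, and $R_t^{\rm lin}$ its infimum over linear ones. Put $L=\log A$ and $\rho=\Omega/\pi$. All limits are taken under the condition
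$$\Omega\in(0,\pi)\text{ is fixed},\qquad A\to\infty,\qquad n/L^2\to\infty.\tag{2}$$

We show that $R_t=A^{2\rho+o(1)}$ for each fixed $t$, and determine the logarithmic factors and the constant in $R_t^{\rm lin}$. We also describe the passage from the boundary to the interior. When $\log n=o(L)$, we obtain the exact exponent of the boundary and forecasting estimators of [4], optimized over all orders and windows. It exceeds the minimax exponent for every $\Omega$.

The closest earlier results concern function values. The exponent $\rho$ appears in the Kolmogorov–Szegő formula for predicting a stationary sequence with a two-level spectrum [6], and our estimator starts from Wiener's factorization method [7]. Noise-free extrapolation of band-limited functions was studied by Landau [8] and recently by Huang and Zhang [9]. For polynomial interpolation at equally spaced points, a threshold of six points per cycle is classical [10]. The growth of polynomials between such points is described in [11], and the resulting conflict between accuracy and stability in [12,13]. Demanet and Townsend [14] showed that least squares polynomials extrapolate analytic functions nearly optimally under bounded noise and sufficient oversampling. To our knowledge, the risks derived here and the exponent of least squares polynomials are new.

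Sections 2, 3 and 4 treat interior, boundary and outside points, respectively. Section 5 gives the lower bound for polynomial estimators, and Section 6 discusses the scope of the results. The proofs are in the Appendices.

## 2. Minimax learning for interior points

### 2.1. Tapered Wiener estimator

Put $f(u)=m(1-u/n)/\sigma$. We observe $f(0),\dots,f(n-1)$ with standard normal errors, and $m^{(1)}(x_{n-t})=-n\sigma f'(t)$. Write
$$\hat w(\theta)=\sum_jw_je^{ij\theta},\qquad g_t(\theta)=i\theta e^{it\theta},\qquad B=[-\Omega,\Omega].$$
The linear estimator $-n\sum_{j=0}^{n-1}w_jY_{n-j}$ has risk
$$\|w\|^2+A^2b(w)^2,\qquad b(w)=\max_B|\hat w-g_t|,\tag{3}$$
and a single sine wave attains this value. Norms are those of $\ell^2$ or $L^2(\nu)$, where $d\nu=d\theta/(2\pi)$ on $[-\pi,\pi]$.

For $\Lambda>1$, consider the quadratic problem
$$Q_t(\Lambda,\Omega)=\min_{w=(w_0,w_1,\dots)}\Big\{\|w\|^2+(\Lambda^2-1)\int_B|\hat w-g_t|^2d\nu\Big\}.\tag{4}$$
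Lemma 1 solves it explicitly in terms of
$$\omega(z)=\frac2\pi\arctan\Big(\tan\frac\Omega2\cdot\frac{1+z}{1-z}\Big),\qquad |z|<1.$$
To control the maximum in (3) with only $n$ weights, we widen the band slightly and apply a Gaussian taper, a device familiar from sampling theory [15]. Let
$$\zeta=\min(n/L^2,L)^{1/4},\qquad\delta=1/(\zeta L),\qquad M=\zeta^2L^{3/2},$$
and let $w^*$ attain $Q_t(\Lambda,\Omega+\delta)$. The *tapered Wiener* (TW) estimator has weights
$$\tilde w_j=w_j^*\exp\{-(j-t)^2/(2M^2)\},\qquad 0\le j<n.\tag{5}$$

### 2.2. Limiting risk

Let $y_*=\pi^{-1}\tan(\Omega/2)$. The next theorem, proved in Appendix B, covers points more than $y_*L$ steps from the end.

**Theorem 1.** *Assume (1) and (2), and let $t\le n/2$ and $t/L\to y\in(y_*,\infty]$. Then $R_t$ and $R_t^{\rm lin}$ both converge to*
$$\frac{\theta_y^3}{3\pi},\qquad \theta_y=\arccos\Big(\cos\Omega-\frac{\sin\Omega}{\pi y}\Big).$$
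*The TW estimator with $\Lambda=AL^2$ attains this limit.*

The limit is the variance of the ideal differentiator with cutoff $\theta_y$. Far from the end, $\theta_y=\Omega$. Closer to the end the effective cutoff rises, and it reaches $\pi$ at $y=y_*$.

## 3. Minimax learning for boundary points

For $y<y_*$ the risk is unbounded in $A$. Put $\ell=(2/\pi)L\sin\Omega$, and write $\sim$ when a ratio tends to one. The following result is proved in Appendices B and C.

**Theorem 2.** *Assume (1) and (2).*

*(i) For each fixed $t\ge0$,*
$$R_t^{\rm lin}\sim\rho^{-\rho}A^{2\rho}\Big(\frac{t!}{\ell^{\,t+1}}\Big)^2,\qquad 0.8\,R_t^{\rm lin}\le R_t\le R_t^{\rm lin}.$$
*The TW estimator with $\Lambda^2=1+A^2/\rho$ has risk $(1+o(1))R_t^{\rm lin}$.*

*(ii) If $t/L\to y\in(0,y_*)$, then $R_t$, $R_t^{\rm lin}$ and the risk of the TW estimator with $\Lambda=AL^2$ are all $A^{2\alpha(y)+o(1)}$, where*
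$$\alpha(y)=\max_{0<x\le1}\{\omega(-x)+y\log x\}>0.$$

The value $m(x_n)$ is estimated by $Y_n$ with error $\sigma$, whatever the amplitude. By contrast, the error for the slope at the same observed point is of exact order $n\sigma A^{\Omega/\pi}/\log A$. A longer record does not reduce the normalized risk, since the asymptotic formula does not involve $n$.

## 4. Minimax forecasting for outside points

The corresponding result beyond the data is also proved in Appendix C.

**Theorem 3.** *Assume (1) and (2). For each fixed $t\le-1$,*
$$R_t^{\rm lin}\sim\rho^{-\rho}A^{2\rho}\Big(\frac{\ell^{\,|t|-1}\log\ell}{(|t|-1)!}\Big)^2,\qquad 0.8\,R_t^{\rm lin}\le R_t\le R_t^{\rm lin}.$$
*The TW estimator with $\Lambda^2=1+A^2/\rho$ has risk $(1+o(1))R_t^{\rm lin}$.*

Thus the present slope and the slope at any fixed horizon have the same exponent. Each further forecasting step multiplies the error by a factor of order $\log A$.

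## 5. Comparison with local polynomial estimators

For $1\le p<k\le n$, fit a polynomial of degree $p$ to the last $k$ observations by ordinary least squares. Let $\hat m^{(1)}_{p,k}$ be its derivative at $x_{n-t}$. Up to reflection, this family contains three estimators of [4]: the one-sided estimator ($t=-1$), the asymmetric two-sided estimator ($t\ge0$), and the forecast ($t<0$). These are equations (10)–(12) of that paper.

For $0\le\kappa\le1$, define
$$v(\kappa)=\tfrac12\{(1+\kappa)\log(1+\kappa)+(1-\kappa)\log(1-\kappa)\},$$
$$I(\kappa,\theta)=\int_{\sin(\theta/2)}^{\kappa}\sqrt{\frac{\kappa^2-s^2}{1-s^2}}\,\frac{ds}{s},$$
with $I=0$ when $\kappa\le\sin(\theta/2)$. Put
$$\gamma=\min\Big\{1,\ \inf_{\sin(\Omega/2)<\kappa\le1}\frac{v(\kappa)}{I(\kappa,\Omega)}\Big\}.$$
The next theorem is proved in Appendix D.

**Theorem 4.** *Assume (1), (2) and $\log n=o(L)$, and fix an integer $t$.*

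*(i) The smallest risk of $\hat m^{(1)}_{p,k}$ over all $(p,k)$ is $A^{2\gamma+o(1)}$.*

*(ii) There is an $m\in\mathcal M(A,\Omega)$ such that, with probability at least $1-1/n$,*
$$\min_{1\le p<k\le n}|\hat m^{(1)}_{p,k}-m^{(1)}(x_{n-t})|\ge n\sigma A^{\gamma-o(1)}.$$

*(iii) If $\Omega<\pi/3$, then $2\rho<\gamma<1$. If $\Omega\ge\pi/3$, then $\gamma=1$.*

Part (ii) applies to every rule for selecting $(p,k)$. This includes the two-step procedure of [4] and an oracle that sees both the data and the true derivative. The TW estimator improves on the risk of every such rule by a factor of at least $A^{2(\gamma-\rho)-o(1)}$. With six or fewer observations per cycle, debiasing does not improve the exponent of $n(Y_n-Y_{n-1})$.

**Table 1.** Exponents of $A$ in the root risk at fixed $t$. The first three values of $\gamma$ are numerical evaluations and are not used in the proofs.

| Observations per cycle $2\pi/\Omega$ | 24 | 12 | 8 | 6 | 4 |
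|---|---|---|---|---|---|
| Minimax, $\rho$ | 1/12 | 1/6 | 1/4 | 1/3 | 1/2 |
| Best polynomial, $\gamma$ | 0.24 | 0.47 | 0.72 | 1 | 1 |

## 6. Discussion

For band-limited functions of large amplitude, the boundary problem has two parts. A growth of $A^{\Omega/\pi}$, up to logarithms, is forced by the design. The further factor $A^{\gamma-\Omega/\pi}$ comes from least squares polynomial fitting, and the TW estimator removes it.

The statements about linear risks use only the mean and variance of the errors. The TW estimator requires $A$ and $\Omega$, and we have not studied adaptation to them. The limits involve $\log A$, so the constants may be approached slowly. Theorem 4 concerns the unweighted fits used at the boundary in [4], and it leaves open how much general kernel weights can help. At fixed $t$, the constant for nonlinear estimators is determined only within the factor 1.25.

## Appendix A. Reduction to the quadratic problem

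Throughout, $c$ and $C$ denote positive constants that may depend on $\Omega$, and on $t$ when $t$ is fixed.

The function $\omega$ is analytic in the unit disc, and $0<\operatorname{Re}\omega<1$ there. On the circle, $\operatorname{Re}\omega(e^{i\theta})=1_B(\theta)$ almost everywhere. Moreover,
$$\omega(0)=\rho,\qquad\omega(-1)=0,\qquad\omega'(z)=\frac{2\sin\Omega}{\pi(1-2z\cos\Omega+z^2)}.\tag{A.1}$$
Let $\Phi=\Lambda^{\omega}$. Both $\Phi$ and $1/\Phi$ are bounded and analytic. On the circle, $|\Phi|=\Lambda$ on $B$ and $|\Phi|=1$ off $B$. Put
$$\eta=1-\Lambda^{-2},\qquad F_u=\int_B\Phi g_u\,d\nu,\qquad T(\theta)=\sum_{j\ge1}F_{t+j}e^{-ij\theta}.$$

**Lemma 1.** *The minimizer in (4) satisfies $\hat w^*=\eta(g_t1_B-T/\Phi)$, and*
$$Q_t(\Lambda,\Omega)=\eta^2\sum_{u>t}F_u^2+\eta\frac{\Omega^3}{3\pi}.$$

*Proof.* Completing the square turns the objective into
$$\|\Phi\hat w-\eta\Phi g_t1_B\|^2+\eta\|g_t1_B\|^2.$$
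The product $\Phi\hat w$ ranges over the Hardy space $H^2$. The part of $\Phi g_t1_B$ orthogonal to $H^2$ is $T$, which gives both formulas. By conjugate symmetry, $w^*$ and $F_u$ are real. ∎

**Lemma 2.** *We have $R_t^{\rm lin}\ge Q_t(\Lambda,\Omega)$ for $\Lambda^2=1+A^2/\rho$, and $R_t\ge Q_t(\Lambda,\Omega)$ for $\Lambda^2=1+A^2/(\pi^2\rho)$.*

*Proof.* The first bound follows from (3), since $\nu(B)=\rho$. For the second, set
$$H=(\Lambda^2-1)\,\overline{(g_t-\hat w^*)}\,1_B,\qquad f_0(u)=\int He^{iu\theta}d\nu .$$
The function $f_0$ is real, and the normal equations of (4) read $w_j^*=f_0(j)$ for $j\ge0$. Hence
$$f_0'(t)=\int H\hat w^*d\nu+\int H(g_t-\hat w^*)d\nu=\|w^*\|^2+\frac{\|H\|^2}{\Lambda^2-1}=Q_t .$$
Since $\int|H|d\nu\le\sqrt\rho\,\|H\|$, the function $f=\xi f_0$ is admissible for $|\xi|\le\xi_0=A/(\sqrt\rho\,\|H\|)$.

The Fisher information for $\xi$ is at most $\|w^*\|^2$. The prior density $\xi_0^{-1}\cos^2\{\pi\xi/(2\xi_0)\}$ has information $\pi^2/\xi_0^2=\|H\|^2/(\Lambda^2-1)$. By the van Trees inequality [16], the Bayes risk for $\xi$ is at least the reciprocal of the sum of these informations, and so at least $1/Q_t$. The Bayes risk for $f'(t)=\xi Q_t$ is therefore at least $Q_t$. ∎

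Let $K$ be the $N(0,M^{-2})$ density. Its $2\pi$-periodization is at most $CM\le CL^2$. Thus, for every periodic $H$,
$$\int|H(\theta+\xi)|^2K(\xi)\,d\xi\le CL^2\|H\|^2.\tag{A.2}$$

**Lemma 3.** *Let $t\le n/2$ and $A\le\Lambda\le A^2$, and compute $w^*$ and $T$ from $(\Lambda,\Omega+\delta)$. Then $\|\tilde w\|\le\|w^*\|$ and*
$$A\,b(\tilde w)\le\frac A\Lambda\sup_\theta\int|T(\theta+\xi)|K(\xi)\,d\xi+o(1).$$

*Proof.* The first claim is clear from (5). Suppose first that (5) is used for all $j\ge0$. Since $K$ has mean zero, the transform of these weights minus $g_t(\theta)$ equals
$$\int(\hat w^*-g_t)(\theta+\xi)\,e^{-it\xi}K(\xi)\,d\xi.$$
For $|\theta|\le\Omega$ and $|\xi|\le\delta$, Lemma 1 bounds the first factor by $|T(\theta+\xi)|/\Lambda+\pi/\Lambda^2$.

By Cauchy–Schwarz and (A.2), the range $|\xi|>\delta$ contributes at most $CL(1+\|w^*\|)e^{-\delta^2M^2/4}$. Removing the weights with $j\ge n$ costs at most $CL\|w^*\|e^{-n^2/(8M^2)}$. Taking $w=0$ in (4) gives $\|w^*\|\le\pi\Lambda$. Since $\delta M=\zeta\sqrt L$, $n/M\ge\zeta^2\sqrt L$ and $\zeta\to\infty$, both errors are $o(1/A)$. ∎

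Finally, write $F_u=\Psi_u-N_u$, where
$$\Psi_u=\int\Phi g_u\,d\nu,\qquad N_u=\int_{B^c}\Phi g_u\,d\nu,\qquad\sum_uN_u^2\le\frac{\pi^2}3.\tag{A.3}$$
The last bound follows from Parseval's identity. If $\Phi(z)=\sum_{r\ge0}\Phi_rz^r$, termwise integration gives
$$\Psi_u=\sum_{r\ge0,\ r\ne-u}\frac{(-1)^{u+r}\Phi_r}{u+r}.\tag{A.4}$$
The series converges absolutely, since $(\Phi_r)\in\ell^2$. For $u\ge1$ and $U\ge0$, this formula and Minkowski's inequality yield
$$\Psi_u=(-1)^u\int_0^1\Phi(-x)x^{u-1}dx,\qquad\Big(\sum_{u>U}\Psi_u^2\Big)^{1/2}\le\int_0^1\frac{\Phi(-x)x^U}{\sqrt{1-x^2}}\,dx.\tag{A.5}$$

## Appendix B. Proofs of Theorems 1 and 2(ii)

For $\Lambda=AL^2$, Lemma 3 and (A.2) give $Ab(\tilde w)\le C\|T\|/L+o(1)$. By Lemma 1, the TW risk is then at most $(1+o(1))Q_t(AL^2,\Omega+\delta)$. In view of Lemma 2, it suffices to prove the asserted asymptotics for $Q_t(\Lambda,\Omega')$ whenever $\lambda:=\log\Lambda\sim L$ and $\Omega'\to\Omega$.

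Let $0<y<y_*$. By Laplace's principle, the integrals in (A.5) with $u=t+1$ and $U=t$ are both $A^{\alpha(y)+o(1)}$. The function $\omega(-x)+y\log x$ vanishes at $x=1$, where its derivative is $y-y_*<0$ by (A.1). Hence $\alpha(y)>0$. Lemma 1 and (A.3) now give Theorem 2(ii).

Let $y>y_*$. The inequalities $\arctan s\le s$ and $(1-x)/(1+x)\le\frac12\log(1/x)$ show that $\Phi(-x)\le x^{-y'\lambda}$, where $y'=\pi^{-1}\tan(\Omega'/2)\to y_*$. Thus $|\Psi_u|\le1/(u-y'\lambda)$ for $u>t$, and $\sum_{u>t}\Psi_u^2\to0$.

It remains to treat $N_u$. This is the coefficient of $e^{-iu\theta}$ in the periodic function $H=i\theta\,\Phi1_{B^c}$, and $|H|\le\pi$. By (A.1), off the band,
$$\frac d{d\theta}\operatorname{Im}\omega(e^{i\theta})=-\tau(\theta),\qquad\tau(\theta)=\frac{\sin\Omega}{\pi(\cos\Omega-\cos\theta)}.$$
For each real $s$, Parseval's identity and dominated convergence give
$$\sum_uN_u^2e^{-isu/\lambda}=\int H(\theta+s/\lambda)\overline{H(\theta)}\,d\nu\longrightarrow\int_{|\theta|>\Omega}\theta^2e^{-is\tau(\theta)}d\nu .$$
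By Lévy's continuity theorem, the measure with mass $N_u^2$ at $u/\lambda$ converges weakly to the image of $\theta^21_{\{|\theta|>\Omega\}}d\nu$ under $\tau$. On $(\Omega,\pi]$, the function $\tau$ decreases strictly from $\infty$ to $y_*$, and $\tau(\theta_y)=y$. The limit measure has no atoms, so
$$\sum_{u>t}N_u^2\to\frac{\theta_y^3-\Omega^3}{3\pi}.$$
For $y=\infty$ this follows from tightness. Lemma 1 completes the proof of Theorem 1. ∎

## Appendix C. Proofs of Theorems 2(i) and 3

Take $\Lambda^2=1+A^2/\rho$. The estimates below hold for both band edges, $\Omega$ and $\Omega+\delta$. Since $\delta L\to0$, the choice changes $\Lambda^\rho$ only by a factor $1+o(1)$. We may also replace $\ell$ by the asymptotically equal quantity $\omega'(0)\log\Lambda$. Define
$$G_t=t!\,\ell^{-t-1}\quad(t\ge0),\qquad G_t=\frac{\ell^{|t|-1}\log\ell}{(|t|-1)!}\quad(t<0).$$

By (A.1), $\Lambda^{-\rho}\Phi(z/\ell)\to e^z$ locally uniformly. In particular, $\Phi_r\sim\Lambda^\rho\ell^r/r!$ for fixed $r$. Since $\omega'\ge c$ on $[-1,0]$, we also have $0<\Phi(-x)\le\Lambda^\rho e^{-c\ell x}$ on $[0,1]$. Substituting $x=s/\ell$ in (A.5) gives, for fixed $u\ge1$ and $U\ge0$,
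$$|\Psi_u|\sim\Lambda^\rho G_{u-1},\qquad\Big(\sum_{u>U}\Psi_u^2\Big)^{1/2}=O(\Lambda^\rho\ell^{-U-1}).\tag{C.1}$$

For $u=-d\le0$, formula (A.4) becomes
$$(-1)^d\Psi_{-d}=\int_0^1\Big\{\Phi(-x)-\sum_{r\le d}\Phi_r(-x)^r\Big\}\frac{dx}{x^{d+1}}+\sum_{r<d}\frac{(-1)^r\Phi_r}{r-d}.$$
The integral over $[0,1/\ell]$ and the last sum are $O(\Lambda^\rho\ell^d)$. Over $[1/\ell,1]$, each term of the integral obeys the same bound, except the term $r=d$, whose modulus is $\Phi_d\log\ell$. Hence the first relation in (C.1) holds for every fixed integer $u$.

Since $G_{u+1}=o(G_u)$, relations (A.3) and (C.1) show that
$$|F_{t+1}|\sim\Lambda^\rho G_t\to\infty,\qquad\|T-F_{t+1}e^{-i\theta}\|=o(|F_{t+1}|).$$
Lemmas 1 and 2 give $R_t^{\rm lin}\ge(1+o(1))\Lambda^{2\rho}G_t^2$.

For the upper bound, Lemma 1 shows that $|\hat w^*|=\eta|T|$ off the band and $|\hat w^*|\le\pi+|T|/\Lambda$ on it. Therefore $\|w^*\|^2\sim(1-\rho)F_{t+1}^2$. Take $U=|t|+2$. By (A.2), (A.3) and (C.1),
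$$\int|T(\theta+\xi)|K(\xi)\,d\xi\le\sum_{t<u\le U}|F_u|+CL(\Lambda^\rho\ell^{-U-1}+1)=(1+o(1))|F_{t+1}|.$$
Lemma 3 now bounds the squared bias by $(\rho+o(1))F_{t+1}^2$. The TW risk is thus at most $(1+o(1))\Lambda^{2\rho}G_t^2$, and $\Lambda^{2\rho}\sim\rho^{-\rho}A^{2\rho}$.

Finally, Donoho [17] proved that, for a linear functional on a convex set observed linearly in Gaussian noise, the affine minimax mean squared error is at most 1.25 times the minimax one. We apply this to the compact convex set of vectors $(f(0),\dots,f(n-1),f'(t))$. The set is symmetric, so the affine and linear minimax risks agree. Hence $R_t\ge0.8R_t^{\rm lin}$. ∎

## Appendix D. Proof of Theorem 4

Let $\varphi_0,\dots,\varphi_{k-1}$ be the orthonormal polynomials on $\{0,\dots,k-1\}$ with positive leading coefficients. They are Hahn polynomials with both parameters zero. Put
$$\beta_q=\sqrt{(k^2-q^2)/(4q^2-1)}.$$
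We use three standard facts [18, Section 9.5]. The leading coefficients of $\varphi_{q-1}$ and $\varphi_q$ have ratio $q\beta_q/2$, and
$$\frac{\varphi_q(x)}{\varphi_q(0)}=\sum_{r=0}^q(-1)^r\frac{\binom qr\binom{q+r}r}{\binom{k-1}r}\binom xr,\qquad\varphi_q(0)^2=\frac{2q+1}k\prod_{l=1}^q\frac{k-l}{k+l}.\tag{D.1}$$
The Chu–Vandermonde identity and Stirling's formula then give
$$\varphi_q(-1)^2=\frac{2q+1}k\prod_{l=1}^q\frac{k+l}{k-l}=k^{O(1)}e^{2kv(q/k)}.\tag{D.2}$$
The estimator $\hat m^{(1)}_{p,k}$ has weights $w=\sum_{q\le p}\varphi_q'(t)\varphi_q$.

### D.1. Variance

**Lemma 4.** *For fixed $t$, $\|w\|=k^{O(1)}e^{kv(p/k)}$ uniformly in $1\le p<k$.*

*Proof.* For complex $|x|\le|t|+1$ and $r<k$, we have $|\binom xr|\le\binom{|t|+r}r\le k^{|t|}$. All terms of the sum in (D.1) are positive at $x=-1$, so $|\varphi_q(x)|\le k^{|t|}|\varphi_q(-1)|$. Cauchy's estimate and (D.2) give the upper bound.

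For the lower bound, use $\|w\|\ge|P'(t)|/\|P\|$ for polynomials $P$ of degree at most $p$.

- If $t<0$, take $P(x)=(x-t)\varphi_{p-1}(x)$. Then $\|P\|\le k+|t|$ and $|P'(t)|\ge|\varphi_{p-1}(-1)|$.
- If $0\le t<p$, take $P(x)=x(x-1)\cdots(x-t)\,\psi(x-t-1)$, where $\psi$ is the orthonormal polynomial of degree $p-t-1$ on $k-t-1$ points. Then $\|P\|\le k^{t+1}$ and $|P'(t)|=t!\,|\psi(-1)|$.
- If $p\le t$, then $kv(p/k)=O(1)$, and $P(x)=x$ suffices.

In the first two cases, apply (D.2). Bounded shifts of $q$ and $k$ change that expression by a factor $k^{O(1)}$. ∎

### D.2. Fourier transforms of the orthogonal polynomials

Define $(Sd)_j=\sum_l\operatorname{sign}(j-l)d_l$. This operator is antisymmetric, and $(Sd)_j-(Sd)_{j-1}=d_j+d_{j-1}$. It therefore maps a polynomial of degree $q$ to one of degree $q+1$, multiplying the leading coefficient by $2/(q+1)$. It follows that
$$S\varphi_q=\beta_{q+1}\varphi_{q+1}-\beta_q\varphi_{q-1},\qquad1\le q<k,\tag{D.3}$$
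where $\beta_k=0$. If $\sum_j d_j=0$, then $Sd$ vanishes outside the window, and
$$\widehat{Sd}=i\chi\hat d,\qquad\chi=\cot(\theta/2).\tag{D.4}$$
Hence $c_q=i^{-q}\hat\varphi_q$ satisfies $\chi c_q=\beta_{q+1}c_{q+1}+\beta_qc_{q-1}$.

Let $k\to\infty$ and $p/k\to\kappa\in(0,1]$, and let $J$ be a compact interval in $(0,2\arcsin\kappa)$. For $\theta\in J$ and $q\ge p-3$, the ratio $4\beta_q^2/\chi^2$ is eventually bounded by a constant smaller than one. Downward induction gives $c_{q-1}=r_qc_q/\beta_q$, where
$$r_{k-1}=\chi,\qquad r_q=\chi-\beta_{q+1}^2/r_{q+1}.$$
The maps $x\mapsto\chi-\beta_{q+1}^2/x$ are uniform contractions of $[\chi/2,\chi]$. Their fixed points start at $\chi$ and move by $O(1/k)$ per step. Thus, uniformly on $J$,
$$r_q=\tfrac12\Big(\chi+\sqrt{\chi^2-4\beta_q^2}\Big)+O(1/k).\tag{D.5}$$

Differentiating $I$ and changing the variable to $\sqrt{1-s^2}/s$ gives
$$\partial_\kappa I(\kappa,\theta)=\operatorname{arccosh}\frac{\kappa\chi}{\sqrt{1-\kappa^2}},\qquad I(1,\theta)=-\log\sin\frac\theta2.\tag{D.6}$$
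Since $\varphi_{k-1}(j)$ is proportional to $(-1)^j\binom{k-1}j$, we have $|c_{k-1}|=e^{-kI(1,\theta)+o(k)}$. By (D.5),
$$\log(r_q/\beta_q)=\operatorname{arccosh}\{\chi/(2\beta_q)\}+O(1/k).$$
Summing over $q$ gives a Riemann sum for the derivative in (D.6), whose logarithmic singularity at $1$ is integrable. Consequently,
$$|\hat\varphi_q(\theta)|=e^{-kI(\kappa,\theta)+o(k)}\tag{D.7}$$
uniformly on $J$, for $|q-p|\le3$ and $q<k$.

### D.3. Bias

**Lemma 5.** *Fix $t$.*

*(a) If $k\to\infty$ and $p/k\to\kappa\in(0,1]$, then $b(w)\ge\|w\|e^{-kI(\kappa,\Omega)+o(k)}$. The matching upper bound holds if $\kappa>\sin(\Omega/2)$.*

*(b) There is an $\varepsilon>0$ such that $b(w)\ge k^{-C}\|w\|$ whenever $p\le\varepsilon k$.*

*Proof.* Put $D(\theta)=\sum_jw_je^{i(j-t)\theta}-i\theta$, so that $b(w)=\max_B|D|$. Exactness for linear functions gives $D(0)=D'(0)=0$.

Let $d_j=(j-t)^2w_j$. Then $|D''|=|\hat d|$. The vector $d$ is a polynomial of degree at most $p+2$. It is orthogonal to every polynomial $P$ of degree at most $p-2$, because $(x-t)^2P(x)$ has zero derivative at $t$. Hence
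$$d=\sum_{q=p-1}^{\min(p+2,k-1)}a_q\varphi_q.$$
In the same way, $|D'''|$ is the modulus of a combination of the $\hat\varphi_q$ with $|q-p|\le3$, with coefficients at most $k^C\|w\|$. Since $\sum_jw_j=0$,
$$k^{-1/2}\|w\|\le\|d\|\le(k+|t|)^2\|w\|.$$
Taking a second difference shows that, for an interval $J$ and $0<h\le|J|/4$,
$$\max_J|D''|\le4h^{-2}\max_J|D|+h\max_J|D'''|.\tag{D.8}$$

(a) Let $J=[\theta_1,\theta_2]$ with $0<\theta_1<\theta_2<\min(\Omega,2\arcsin\kappa)$. Since $\hat\varphi_q/\hat\varphi_{q-1}=i\beta_q/r_q$,
$$\frac{\hat d}{\hat\varphi_{p-1}}=\sum_{l=0}^3\frac{e_l}{r_p\cdots r_{p+l-1}},\qquad e_l=i^la_{p+l-1}\beta_p\cdots\beta_{p+l-1}.$$
Terms with $p+l>k$ are omitted. As $\beta_q^2\ge1/(2k)$ for $q<k$, we have $\max_l|e_l|\ge k^{-C}\|d\|$.

By (D.5), the $r_q$ occurring here converge uniformly on $J$ to one strictly monotone function $r(\theta)$. The functions $1,r^{-1},r^{-2},r^{-3}$ are linearly independent on every subinterval of $J$. On each fixed subinterval, the maximum of $|\hat d/\hat\varphi_{p-1}|$ is therefore at least a constant times $\max_l|e_l|$ for large $k$. Using subintervals close to $\theta_2$, together with (D.7), we obtain
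$$\max_J|D''|\ge\|w\|e^{-kI(\kappa,\theta_2)+o(k)},\qquad\max_J|D'''|\le\|w\|e^{-kI(\kappa,\theta_2)+o(k)}.$$
Apply (D.8) with $h=e^{-sk}$ for a fixed $s>0$. Then let $s\downarrow0$ and $\theta_2\uparrow\min(\Omega,2\arcsin\kappa)$. This proves the lower bound.

For the upper bound, use $b(w)\le\Omega^2\max_{[0,\Omega]}|\hat d|$. On $[\theta_1,\Omega]$, apply (D.7). On $[0,\theta_1]$, orthogonality and Taylor's formula give $|\hat\varphi_q(\theta)|\le\sqrt k\,(k\theta_1)^q/q!$. This is negligible when $\theta_1$ is a small enough constant.

(b) If $p=1$, then $\sum_j|w_j|=O(1/k)$, so $b(w)\ge\Omega/2$ when $\varepsilon$ is small.

Let $p\ge2$, so that $\sum_jd_j=0$. The numbers $\beta_{p-1},\dots,\beta_{p+3}$ all lie between $ck/p$ and $Ck/p$. By (D.3), the coefficients of $Sd$ on $\varphi_p,\dots,\varphi_{p+3}$ form a triangular system in the four $a_q$, with diagonal $\beta_p,\dots,\beta_{p+3}$. Hence $\|Sd\|\ge c(k/p)\|d\|$.

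Since $|\chi|\le\cot(\Omega/2)$ off $B$, identity (D.4) gives $\int_B\chi^2|\hat d|^2d\nu\ge\|d\|^2$ when $\varepsilon$ is small. Also $|\chi\hat d|=|\widehat{Sd}|\le k^{3/2}\|d\|$, so the range $|\theta|\le k^{-3}$ contributes at most $\|d\|^2/\pi$. Elsewhere $|\chi|\le2k^3$. Therefore $\max_B|D''|\ge ck^{-3}\|d\|$. Finally, $|D'''|\le k^C\|w\|$, and we apply (D.8) with $J=B$ and $h=k^{-C'}$ for a large constant $C'$. ∎

### D.4. Completion of the proof

(i) Put $\Delta_{p,k}=\max\{\|w\|,Ab(w)\}$. By (3), it suffices to show that $\min\Delta_{p,k}=A^{\gamma+o(1)}$. Suppose that $\Delta_{p,k}\le A^{\gamma'}$ along some sequence, with $\gamma'<\gamma$. After passing to a subsequence, one of three cases occurs.

1. The pair $(p,k)$ is constant. Then $b(w)>0$, because the entire function $\hat w$ is periodic and $g_t$ is not. So $\Delta_{p,k}\ge cA$.
2. We have $p/k\to0$. Lemmas 4 and 5(b) give $\Delta_{p,k}\ge An^{-C}=A^{1-o(1)}$.
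3. We have $k\to\infty$ and $p/k\to\kappa>0$. Lemma 4 forces $k=O(L)$, so we may assume $k/L\to s\ge0$. Write $v=v(\kappa)$ and $I=I(\kappa,\Omega)$. Lemmas 4 and 5(a) give
$$\gamma'\ge\max\{sv,\ 1+sv-sI\}.$$
The right side is at least $1$ if $I\le v$, and at least $v/I$ otherwise.

Each case contradicts $\gamma'<\gamma$.

Conversely, the pair $(1,2)$ gives $\Delta_{p,k}=O(A)$. For $\kappa>\sin(\Omega/2)$, take $k=\lceil L/I\rceil$ and $p=\min(\lfloor\kappa k\rfloor,k-1)$. Lemmas 4 and 5(a) then give $\Delta_{p,k}=A^{v/I+o(1)}$.

(ii) For each pair, choose a sine wave $f_{p,k}$ of unit amplitude and frequency at most $\Omega$ whose bias under that pair is $b(w)$. Let
$$f=An^{-2}\sum_{p,k}U_{p,k}f_{p,k},$$
where the $U_{p,k}$ are uniform on $[-1,1]$ and independent of each other and of the errors. There are fewer than $n^2$ pairs, so $f$ is always admissible.

The normalized error of the pair $(p,k)$ is a sum of independent terms. One is $N(0,\|w\|^2)$, and another is uniform on an interval of length $2Ab(w)/n^2$. The density of the error is therefore at most $n^2/(2\Delta_{p,k})$. Its modulus is below $n^{-5}\Delta_{p,k}$ with probability at most $n^{-3}$.

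By a union bound and Fubini's theorem, there is one $f$ for which all pairs avoid these events with probability at least $1-1/n$. Now use (i) and $n^5=A^{o(1)}$.

(iii) Put $a=\sin(\Omega/2)$. By (D.6), for $a<\kappa<1$,
$$\frac d{d\kappa}\{v(\kappa)-I(\kappa,\Omega)\}=\log\frac{a(1+\kappa)}{\kappa\sqrt{1-a^2}+\sqrt{\kappa^2-a^2}}.$$
This derivative decreases, because $\kappa/(1+\kappa)$ and $(\kappa\pm a)/(1+\kappa)$ increase. Thus $v-I$ is concave on $[a,1]$, with end values $v(a)>0$ and $\log(2a)$. It follows that $\gamma=1$ exactly when $a\ge1/2$, that is, when $\Omega\ge\pi/3$.

Finally, $(\kappa^2-s^2)/(1-s^2)\le\kappa^2$ gives $I\le\kappa\log(\kappa/a)\le\kappa^2/(ea)$, while $v\ge\kappa^2/2$. For $\Omega<\pi/3$, concavity of the sine gives $a\ge3\rho/2$. Hence $\gamma\ge ea/2\ge3e\rho/4>2\rho$. ∎
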